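\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\lsm}{\le_{\rm sm}}

\title{Joint dependence comparisons of order statistics from samples ordered in hazard rate and reversed hazard rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent continuous random variables which increase in both the hazard rate order and the reversed hazard rate order, and let $Y_1,\ldots,Y_n$ be i.i.d.\ and continuous. It is shown that the copula of the whole vector $(X_{1:n},\ldots,X_{n:n})$ is smaller than that of $(Y_{1:n},\ldots,Y_{n:n})$ in the supermodular order. The assumption covers the proportional hazard rates (PHR) model and all likelihood ratio ordered samples, and neither of its two parts can be dropped. In the PHR model it is also shown that, for $2\le j\le n$, every increasing function of $(X_{j:n},\ldots,X_{n:n})$ is less stochastically increasing in $X_{1:n}$ than $Y_{j:n}$ is in $Y_{1:n}$. Taking this function to be $X_{j:n}$ gives the main theorem of {\em Kochar} [arXiv:2202.07874].
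\end{abstract}

\section{Introduction}

The order statistics $X_{1:n}\le\cdots\le X_{n:n}$ of independent observations are positively dependent in several senses; see {\em Boland et al.} (1996). For i.i.d.\ continuous observations $Y_1,\ldots,Y_n$, their copula does not involve the parent distribution, and its bivariate margins were compared by {\em Av\'erous, Genest and Kochar} (2005). This copula is thus a natural benchmark, and one may ask whether heterogeneity weakens the dependence.

The question has mostly been studied in the PHR model, where the $X_l$ are independent with survival functions $\bar F^{\lambda_l}$, for a continuous $F$ and $\lambda_l>0$. For exponential variables, {\em Sathe} (1988) showed that the correlation of $X_{1:n}$ and $X_{j:n}$ is largest when the rates are equal. {\em Dolati, Genest and Kochar} (2008) gave a copula based comparison for the two extremes. {\em Genest, Kochar and Xu} (2009) proved the case $j=n$ of
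\begin{equation}\label{kochar}
(X_{j:n}\,|\,X_{1:n})\prec_{\rm SI}(Y_{j:n}\,|\,Y_{1:n}),\qquad 2\le j\le n,
\end{equation}
and {\em Kochar} (2022) obtained every $j$ from a star ordering theorem of {\em Yu} (2021). {\em Kochar and Spizzichino} (2023) treat related questions for exchangeable models.

These results concern two order statistics at a time. Pairwise comparisons, even for all pairs, do not in general order the probability that three or more variables exceed given levels. The standard tool for joint comparisons is the supermodular order. We prove that
\begin{equation}\label{intro}
\mbox{copula of }(X_{1:n},\ldots,X_{n:n})\ \lsm\ \mbox{copula of }(Y_{1:n},\ldots,Y_{n:n})
\end{equation}
whenever the $X_l$ are independent, continuous, and increasing in both the hazard rate and the reversed hazard rate orders. The hazards need not be proportional, and densities need not exist. Returning to the PHR model, we then strengthen \eqref{kochar} to
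\[
(\Phi(X_{j:n},\ldots,X_{n:n})\,|\,X_{1:n})\prec_{\rm SI}(Y_{j:n}\,|\,Y_{1:n})
\]
for every increasing function $\Phi$.

Supermodular comparisons of Markov chains are known from {\em Hu and Pan} (2000) and {\em Ansari and Ritter} (2024), but heterogeneous order statistics are not Markov in general. We show that the jump times of a pure birth process lie between the two sides of \eqref{intro}. This process is the Markovian projection of the failure count, a construction in the spirit of {\em Gy\"ongy} (1986); see {\em Larsson and Long} (2024) for processes with jumps. The device of replacing one coordinate at a time is borrowed from {\em Hu and Pan} (2000) and {\em R\"uschendorf} (2004).

Section 2 collects the definitions and two classical inequalities. The results are proved in Section 3.

\section{Preliminaries}

Throughout, $n\ge2$, sets and functions are Borel, and ``increasing'' and ``decreasing'' are meant weakly and coordinatewise. A set is \emph{lower} (\emph{upper}) if its indicator is decreasing (increasing). Quantile functions are left continuous.

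\begin{defn}
A function $\phi$ is supermodular if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$. For random vectors $V$ and $W$, or their distributions, we write $V\lsm W$ if $E\phi(V)\le E\phi(W)$ for all bounded continuous supermodular $\phi$.
\end{defn}

This is the usual supermodular order; see {\em M\"uller and Scarsini} (2000). A product $\prod_k\phi_k(x_k)$ of nonnegative functions, all increasing or all decreasing, is supermodular. So $V\lsm W$ orders the probabilities of all upper and lower orthants. In particular, it orders the bivariate distribution functions pointwise, which is the \emph{positive quadrant dependence} (PQD) order.

\begin{defn}
For $r=1,2$, let $(V_r,Z_r)$ be a random pair with $V_r$ continuous, and let $H_{r,p}$ be the conditional distribution function of $Z_r$ given that $V_r$ equals its $p$th quantile. We write $(Z_1|V_1)\prec_{\rm SI}(Z_2|V_2)$ if
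\[
H_{2,q}\circ H_{2,p}^{-1}(u)\le H_{1,q}\circ H_{1,p}^{-1}(u),\qquad 0<p\le q<1,\quad 0<u<1 .
\]
\end{defn}

From now on, $X_1,\ldots,X_n$ are independent with continuous distribution functions $F_l=1-\bar F_l$.

\begin{defn}
The sample is \emph{ordered} if, possibly after relabelling, for all $l<m$ and $s<t$,
\begin{align}
\bar F_l(t)\bar F_m(s)&\le\bar F_l(s)\bar F_m(t),\label{hr}\\
F_l(t)F_m(s)&\le F_l(s)F_m(t).\label{rh}
\end{align}
It is \emph{regular} if all the $X_l$ take values in one open interval $J$ and have continuous positive densities $f_l$ on $J$.
\end{defn}

Conditions \eqref{hr} and \eqref{rh} say that $X_l$ is smaller than $X_m$ in the hazard rate order and the reversed hazard rate order, respectively. Both follow from the likelihood ratio order, and both are preserved by an increasing change of time. Hence exponential samples, PHR samples, proportional reversed hazards samples $F_l=F^{\lambda_l}$, and shifts of a log-concave density are all ordered.

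Let $G_k$ be the distribution function of $X_{k:n}$. Let $U_{1:n}<\cdots<U_{n:n}$ be the order statistics of i.i.d.\ uniform variables on $(0,1)$, and put
\[
B_k(p)=P(U_{k:n}\le p)=P({\rm Bin}(n,p)\ge k).
\]
The copula of $(Y_{1:n},\ldots,Y_{n:n})$ is the law of $(B_1(U_{1:n}),\ldots,B_n(U_{n:n}))$. We write $C_{ij}$ for the copula of $(X_{i:n},X_{j:n})$, and $C^0_{ij}$ and $\widehat C^0_{ij}$ for the copula and the survival copula of $(U_{i:n},U_{j:n})$.

\begin{lemma}[Newton; see {\em Hardy, Littlewood and P\'olya}, 1952, Theorem 51]\label{newton}
Let $e_0,\ldots,e_n$ be the elementary symmetric functions of $n$ positive numbers which are not all equal. Then $e_m/\binom nm$ is strictly log-concave in $m$.
\end{lemma}

\begin{lemma}[{\em Fortuin, Kasteleyn and Ginibre}, 1971]\label{fkg}
Let $\mu$ be a positive function on a finite distributive lattice with $\mu(S\vee S')\mu(S\wedge S')\ge\mu(S)\mu(S')$. If $\alpha$ is decreasing and $\eta$ is increasing, then
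$(\sum\mu\alpha\eta)(\sum\mu)\le(\sum\mu\alpha)(\sum\mu\eta)$.
\end{lemma}

\section{Main results}

We first work with a regular sample. Then $G_k$ has a continuous positive density $g_k$ on $J$, and
\[
\pi_k=B_k^{-1}\circ G_k
\]
is an increasing homeomorphism from $J$ onto $(0,1)$. The first lemma is a standard kind of consequence of log-concavity relative to the binomial law; compare {\em Yu} (2010).

\begin{lemma}\label{pi}
For $t\in J$ we have $\pi_1(t)\ge\cdots\ge\pi_n(t)$. All these inequalities are strict unless $F_1(t)=\cdots=F_n(t)$.
\end{lemma}

\begin{proof}
If the $F_l(t)$ are equal, each $\pi_k(t)$ is their common value. Otherwise fix $k<n$, let $N=\#\{l:X_l\le t\}$, and let $M$ be ${\rm Bin}(n,\pi_k(t))$. Thus $P(N\ge k)=P(M\ge k)$. By Lemma \ref{newton}, applied to the numbers $F_l(t)/\bar F_l(t)$, the sequence $\rho_m=P(N=m)/P(M=m)$ is strictly log-concave.

Since $P(N<k)=P(M<k)$, some $m<k$ has $\rho_m\ge1$. If $\rho_k\le1$, then $P(N>k)\ge P(M>k)$, so some $m'>k$ has $\rho_{m'}\ge1$. This contradicts strict log-concavity. Hence $\rho_k>1$, and $G_{k+1}(t)=P(N>k)<P(M>k)=B_{k+1}(\pi_k(t))$.
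\end{proof}

We now construct the intermediate vector. For $1\le k<n$, put
\[
\beta_k(t)=\frac{g_{k+1}(t)}{G_k(t)-G_{k+1}(t)},\qquad t\in J,
\]
and let $R_k$ be an antiderivative of this continuous positive function. As $\beta_k\ge g_{k+1}/(1-G_{k+1})$, the function $R_k$ tends to $\infty$ at the right end of $J$. So
\[
q_k(s,z)=R_k^{-1}(R_k(s)+z),\qquad s\in J,\ z\ge0,
\]
is well defined, continuous and increasing. Let $\varepsilon_1,\ldots,\varepsilon_{n-1}$ be standard exponential variables, independent of each other and of all other variables. Define $T=(T_1,\ldots,T_n)$ by
\[
T_1\sim G_1,\qquad T_{k+1}=q_k(T_k,\varepsilon_k).
\]
These are the jump times of a birth process with rate $\beta_k(t)$ in state $k$. For a vector $W$, we write $W_{[k]}=(W_1,\ldots,W_k)$.

\begin{lemma}\label{compare}
Let $W$ be a random vector in $J^n$ with margins $G_1,\ldots,G_n$. For $1\le k<n$ and a lower set $A\subset J^k$, put
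\[
a(t)=P(W_{[k]}\in A,\ W_k\le t),\qquad c(t)=P(W_{[k]}\in A,\ W_{k+1}\le t).
\]
Suppose that for all such $k$ and $A$,
\begin{equation}\label{diff}
c'\le\beta_k\,(a-c)\quad\mbox{almost everywhere on }J.
\end{equation}
Then $q_k(W_k,\varepsilon_k)\sim G_{k+1}$,
\begin{equation}\label{step}
c(t)\le P\big(W_{[k]}\in A,\ q_k(W_k,\varepsilon_k)\le t\big),\qquad t\in J,
\end{equation}
and $W\lsm T$. If \eqref{diff} is reversed for all $k$ and $A$, then $T\lsm W$.
\end{lemma}

\begin{proof}
The increments of $c$ are bounded by those of $G_{k+1}$, so $c$ is absolutely continuous. By \eqref{diff}, $(ce^{R_k})'\le\beta_ke^{R_k}a$. Also $ce^{R_k}\to0$ at the left end of $J$, because $c\to0$ and $R_k$ is increasing. Integration and Tonelli's theorem give
\[
c(t)\le E\Big[1_A(W_{[k]})\big(1-e^{R_k(W_k)-R_k(t)}\big)_+\Big],
\]
which is \eqref{step}. For $A=J^k$, equality holds in \eqref{diff}, and hence in \eqref{step}. Thus $Z=q_k(W_k,\varepsilon_k)$ has distribution $G_{k+1}$. By induction, $T$ has margins $G_1,\ldots,G_n$.

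Let $\psi$ be bounded and decreasing on $J^k$. Its level sets $\{\psi>y\}$ are lower, and $Z$ and $W_{k+1}$ have the same law. So \eqref{step} gives
\begin{equation}\label{psi}
E\big[\psi(W_{[k]})1\{W_{k+1}\le t\}\big]\le E\big[\psi(W_{[k]})1\{Z\le t\}\big].
\end{equation}
Next let $\chi$ be bounded, continuous and supermodular on $J^{k+1}$. Take $t_1<\cdots<t_r$ in $J$. Let $\hat z$ be the least $t_v\ge z$, with $\hat z=t_r$ if there is none. Then
\[
\chi(w,\hat z)=\chi(w,t_r)+\sum_{v<r}\big[\chi(w,t_v)-\chi(w,t_{v+1})\big]1\{z\le t_v\}.
\]
Each bracket is decreasing in $w$. Applying \eqref{psi} to each term and letting the grid become dense in $J$, we get
\begin{equation}\label{chi}
E\chi(W_{[k]},W_{k+1})\le E\chi(W_{[k]},Z).
\end{equation}

Finally, let $\phi_n$ be bounded, continuous and supermodular on $J^n$, and define
\[
\phi_k(w)=E\phi_{k+1}\big(w,q_k(w_k,\varepsilon_k)\big),\qquad w\in J^k,\quad k=n-1,\ldots,1.
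\]
For fixed $z$, the map $w\mapsto(w,q_k(w_k,z))$ is continuous and preserves $\vee$ and $\wedge$. Hence each $\phi_k$ is bounded, continuous and supermodular. By \eqref{chi},
\[
E\phi_n(W)\le E\phi_{n-1}(W_{[n-1]})\le\cdots\le E\phi_1(W_1)=E\phi_n(T).
\]
If \eqref{diff} is reversed, so are \eqref{step}--\eqref{chi} and this last chain.
\end{proof}

The next theorem places $T$ between the heterogeneous order statistics and a vector with the same margins and the i.i.d.\ copula.

\begin{theorem}\label{sandwich}
For a regular ordered sample,
\[
(X_{1:n},\ldots,X_{n:n})\ \lsm\ T\ \lsm\ \big(\pi_1^{-1}(U_{1:n}),\ldots,\pi_n^{-1}(U_{n:n})\big).
\]
\end{theorem}

\begin{proof}
Both outer vectors have margins $G_1,\ldots,G_n$. We check \eqref{diff} for the first and its reverse for the second. Fix $k<n$ and a lower set $A\subset J^k$.

\emph{The first inequality.} Let $W_v=X_{v:n}$. Identify the $k$-subsets $S$ of $\{1,\ldots,n\}$ with vectors $s_1<\cdots<s_k$. They form a distributive lattice under coordinatewise maximum and minimum. For $t\in J$, put
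\[
\mu(S)=\prod_{l\in S}F_l(t)\prod_{l\notin S}\bar F_l(t),\qquad
\eta(S)=\sum_{l\notin S}\frac{f_l(t)}{\bar F_l(t)}.
\]
Let $\alpha(S)$ be the probability that the increasing rearrangement of $(X_l)_{l\in S}$ lies in $A$, given that $X_l\le t$ for all $l\in S$. Split the relevant events according to the indices of the $k$ smallest observations and of the next one. For almost every $t$, this gives
\begin{align*}
G_k(t)-G_{k+1}(t)&=\sum\mu, & g_{k+1}(t)&=\sum\mu\eta,\\
a(t)-c(t)&=\sum\mu\alpha, & c'(t)&=\sum\mu\alpha\eta .
\end{align*}
Since $\mu(S)$ is proportional to $\prod_vF_{s_v}(t)/\bar F_{s_v}(t)$, we have $\mu(S\vee S')\mu(S\wedge S')=\mu(S)\mu(S')$. By \eqref{hr}, the hazard rate $f_l(t)/\bar F_l(t)$ decreases in $l$, so $\eta$ is increasing. By \eqref{rh}, the law of $X_l$ given $X_l\le t$ increases stochastically in $l$. The conditioned variables are independent and rearrangement is an increasing map, so $\alpha$ is decreasing. Lemma \ref{fkg} now gives \eqref{diff}.

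\emph{The second inequality.} Let $W_v=\pi_v^{-1}(U_{v:n})$, and denote the event $\{W_{[k]}\in A\}$ by $\mathcal A$. Given $U_{k:n}=u$, the vector $(U_{1:n},\ldots,U_{k:n})/u$ has a law free of $u$. Hence $\gamma(u)=P(\mathcal A\,|\,U_{k:n}=u)$ is decreasing.

Put $p=\pi_{k+1}(t)$ and $p'=\pi_k(t)$, so that $p\le p'$ by Lemma \ref{pi}. Given either $U_{k+1:n}=p$ or $U_{k:n}\le p<U_{k+1:n}$, the first $k$ order statistics are those of $k$ independent uniform variables on $(0,p)$. Under either condition, $\mathcal A$ therefore has probability
\[
\theta=\int_0^p\gamma(u)\,ku^{k-1}p^{-k}\,du\ \ge\ \gamma(p).
\]
It follows that $c'(t)=\theta g_{k+1}(t)$ almost everywhere, while
\begin{align*}
a(t)-c(t)&=P(\mathcal A,\ U_{k:n}\le p<U_{k+1:n})+P(\mathcal A,\ p<U_{k:n}\le p')\\
&\le\theta\,[B_k(p)-B_{k+1}(p)]+\gamma(p)\,[B_k(p')-B_k(p)]\\
&\le\theta\,[G_k(t)-G_{k+1}(t)].
\end{align*}
Thus $c'\ge\beta_k(a-c)$, and Lemma \ref{compare} completes the proof.
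\end{proof}

Our main result does not require regularity.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent with continuous distribution functions satisfying \eqref{hr} and \eqref{rh}. Then
\begin{equation}\label{sm}
\big(G_1(X_{1:n}),\ldots,G_n(X_{n:n})\big)\ \lsm\ \big(B_1(U_{1:n}),\ldots,B_n(U_{n:n})\big).
\end{equation}
If the sample is also regular and not identically distributed, then $C_{ij}\ne C^0_{ij}$ for every $i<j$.
\end{theorem}

\begin{proof}
Increasing transformations of the coordinates preserve supermodularity. For regular samples, \eqref{sm} therefore follows from Theorem \ref{sandwich}.

In general, let $X_l^\sigma=X_l+\sigma Z_l$, where the $Z_l$ are i.i.d.\ standard normal and independent of the sample. The new sample is regular with $J=\mathbb R$. Let $\varphi$ be the density of $\sigma Z_1$. For $l<m$ and $s<t$, the difference $F_l^\sigma(s)F_m^\sigma(t)-F_l^\sigma(t)F_m^\sigma(s)$ equals the integral over $\{x<y\}$ of
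\[
\big[F_l(x)F_m(y)-F_l(y)F_m(x)\big]\big[\varphi(s-x)\varphi(t-y)-\varphi(s-y)\varphi(t-x)\big].
\]
Both factors are nonnegative. The same computation applies to the survival functions. So the new sample is ordered and satisfies \eqref{sm}. As $\sigma\downarrow0$, we have $X^\sigma_{k:n}\to X_{k:n}$ almost surely, and $G_k^\sigma\to G_k$ uniformly because $G_k$ is continuous. Hence $G_k^\sigma(X^\sigma_{k:n})\to G_k(X_{k:n})$ almost surely, and \eqref{sm} follows by bounded convergence.

For the last claim, choose $t\in J$ at which the $F_l(t)$ are not all equal. By Lemma \ref{pi}, there is $s<t$ in $J$ with $\pi_i(s)>\pi_j(t)$. For $u=G_i(s)$ and $v=G_j(t)$,
\[
C^0_{ij}(u,v)=P\big(U_{i:n}\le\pi_i(s),\,U_{j:n}\le\pi_j(t)\big)=v.
\]
But $C_{ij}(u,v)=v-P(X_{i:n}>s,\,X_{j:n}\le t)<v$, since all the observations fall in $(s,t]$ with positive probability.
\end{proof}

In particular, for any set of ranks $I$ and any thresholds $t_k$, with $p_k=B_k^{-1}(G_k(t_k))$,
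\begin{align*}
P(X_{k:n}>t_k\mbox{ for all }k\in I)&\le P(U_{k:n}>p_k\mbox{ for all }k\in I),\\
P(X_{k:n}\le t_k\mbox{ for all }k\in I)&\le P(U_{k:n}\le p_k\mbox{ for all }k\in I).
\end{align*}

\begin{remark}
For every $n\ge2$, neither \eqref{hr} nor \eqref{rh} is sufficient alone. Let $X_l$ have hazard rate $1$ on $(0,1]$ and $\lambda_l$ on $(1,\infty)$, where $\lambda_1>\cdots>\lambda_n>0$. Then \eqref{hr} holds. Put $p=1-e^{-1}$, $b_l=F_l(2)$ and $b=(\prod_l b_l)^{1/n}$. At the point $(G_1(1),G_n(2))$,
\[
C_{1n}=b^n-\prod_l(b_l-p)\ >\ b^n-(b-p)^n=C^0_{1n},
\]
because $y\mapsto\log(e^y-p)$ is strictly concave. So even the PQD comparison fails. The sample $-X_n,\ldots,-X_1$ satisfies \eqref{rh} and fails in the same way.
\end{remark}

\begin{remark}
The comparison does not extend to exponential samples whose rates are ordered by majorization. Take the rates $(5,3,1)$ and $(4,4,1)$, and let $G$ and $G_*$ be the distribution functions of the two maxima. By lack of memory,
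\[
P\big(X_{1:3}>s,\ X_{3:3}>G^{-1}(v)\big)=e^{-9s}\big[1-G(G^{-1}(v)-s)\big],\qquad s>0,
\]
and likewise for $G_*$. A PQD ordering of the two copulas of the extremes, in either direction, would thus make $G^{-1}-G_*^{-1}$ monotone. This function is not identically zero. However, it tends to $0$ at $0$, and also at $1$, since both survival functions are asymptotic to $e^{-t}$.
\end{remark}

The chain $T$ also lets us replace one order statistic of a pair by a whole block. Write $X_{\le i}=(X_{1:n},\ldots,X_{i:n})$ and $X_{\ge j}=(X_{j:n},\ldots,X_{n:n})$.

\begin{theorem}\label{block}
Consider a regular ordered sample, and let $i\le j$ and $s,t\in J$. For every lower set $A\subset J^i$ and upper set $D\subset J^{n-j+1}$,
\begin{align}
P(X_{\le i}\in A,\ X_{j:n}\le t)&\le C^0_{ij}\big(P(X_{\le i}\in A),\,G_j(t)\big),\label{blockA}\\
P(X_{i:n}>s,\ X_{\ge j}\in D)&\le\widehat C^0_{ij}\big(1-G_i(s),\,P(X_{\ge j}\in D)\big).\label{blockD}
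\end{align}
\end{theorem}

\begin{proof}
For $i=j$, both copulas are $\min(u,v)$ and the bounds are trivial. Let $i<j$ and $\mathcal A=\{X_{\le i}\in A\}$. We may assume $0<P(\mathcal A)<1$, so that $P(\mathcal A)=G_i(r)$ for some $r\in J$. Define decreasing functions with values in $[0,1]$ by
\[
\kappa_j(x)=1\{x\le t\},\qquad \kappa_k(x)=E\kappa_{k+1}(q_k(x,\varepsilon_k)),\quad i\le k<j.
\]
By the proof of Theorem \ref{sandwich}, the order statistics satisfy \eqref{step}. Apply it to $A\times J^{k-i}$ and integrate over the level sets of $\kappa_{k+1}$. This gives $E[1_{\mathcal A}\kappa_{k+1}(X_{k+1:n})]\le E[1_{\mathcal A}\kappa_k(X_{k:n})]$. Therefore
\begin{align*}
P(\mathcal A,\ X_{j:n}\le t)&\le E[1_{\mathcal A}\kappa_i(X_{i:n})]\le E[1\{X_{i:n}\le r\}\kappa_i(X_{i:n})]\\
&=P(T_i\le r,\ T_j\le t)\le C^0_{ij}(G_i(r),G_j(t)).
\end{align*}
The second inequality holds because $(1\{X_{i:n}\le r\}-1_{\mathcal A})(\kappa_i(X_{i:n})-\kappa_i(r))\ge0$ and the first factor has mean zero. The last one follows from Theorem \ref{sandwich}. This proves \eqref{blockA}.

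Reflection interchanges \eqref{hr} and \eqref{rh}, so $-X_n,\ldots,-X_1$ is regular and ordered. Applying \eqref{blockA} to it, with ranks $n+1-j$ and $n+1-i$, gives \eqref{blockD}.
\end{proof}

We finally use this to extend \eqref{kochar}. Conditioning on the index of the minimum is standard; see {\em P\u alt\u anea} (2011). Log-concavity was used to handle the resulting mixture, for the star order, by {\em Xu and Balakrishnan} (2012) and {\em Yu} (2021).

\begin{theorem}\label{si}
Let $X_1,\ldots,X_n$ follow the PHR model, and let $Y_1,\ldots,Y_n$ be i.i.d.\ and continuous. For $2\le j\le n$ and every increasing $\Phi:\mathbb R^{n-j+1}\to\mathbb R$,
\[
(\Phi(X_{j:n},\ldots,X_{n:n})\,|\,X_{1:n})\prec_{\rm SI}(Y_{j:n}\,|\,Y_{1:n}).
\]
\end{theorem}

\begin{proof}
A PHR sample is distributed as the image of an exponential sample under the strictly increasing map $x\mapsto F^{-1}(1-e^{-x})$, which can be absorbed into $\Phi$. We may therefore take the $X_l$ exponential with rates $\lambda_1\ge\cdots\ge\lambda_n$ summing to $n$, and the $Y_l$ standard exponential. Then $X_{1:n}$ and $Y_{1:n}$ have the same law.

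Let $K$ be the distribution function of the $(j-1)$th order statistic of $n-1$ standard exponential variables. Then $P(Y_{j:n}\le y\,|\,Y_{1:n}=x)=K(y-x)$. On $(0,\infty)$, $K'(z)$ is proportional to $(1-e^{-z})^{j-2}e^{-(n-j+1)z}$, which is log-concave. So $L=K'\circ K^{-1}$ is positive and concave on $(0,1)$.

Delete $X_l$ from the sample. Let $M_l$ be the minimum of the remaining variables, $Z_l$ the vector of their order statistics of ranks $j-1,\ldots,n-1$, and $\nu_l=(n-\lambda_l)/(n-1)$ their mean rate. Fix $y$, and put $H_l(x)=P(\Phi(x\mathbf 1+Z_l)\le y)$, where $\mathbf 1=(1,\ldots,1)$. By lack of memory,
\[
H(x):=P\big(\Phi(X_{\ge j})\le y\,|\,X_{1:n}=x\big)=\frac1n\sum_l\lambda_lH_l(x).
\]

\emph{Step 1: a bound for each $H_l$.} For the upper set $D=\{z:\Phi(x\mathbf 1+z)>y\}$ and $s>0$,
\[
P(M_l>s,\ Z_l\in D)=e^{-(n-1)\nu_ls}\,[1-H_l(x+s)].
\]
The left side is at most $1-H_l(x)$. Hence $0\le H_l(x)-H_l(x+s)\le ns$, so $H_l$ is decreasing and Lipschitz.

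Now apply \eqref{blockD} to the reduced sample, with ranks $1$ and $j-1$ (for $j=2$ this is the trivial bound). If $0<H_l(x)<1$, we may evaluate the survival copula on $n-1$ standard exponential variables. The bound becomes
\[
e^{-(n-1)\nu_ls}\,\big[1-K\big(K^{-1}(H_l(x))-\nu_ls\big)\big].
\]
Thus $H_l(x+s)\ge K(K^{-1}(H_l(x))-\nu_ls)$, and
\begin{equation}\label{each}
-H_l'(x)\le\nu_lL(H_l(x))
\end{equation}
whenever the derivative exists and $0<H_l(x)<1$. If it exists and $H_l(x)\in\{0,1\}$, it is zero.

\emph{Step 2: averaging.} Let $l<m$. The samples defining $Z_l$ and $Z_m$ differ only in that the first contains $X_m$ where the second contains $X_l$. Moreover,
\[
\lambda_lf_m(z)=\lambda_l\lambda_me^{-\lambda_mz}\ge\lambda_l\lambda_me^{-\lambda_lz}=\lambda_mf_l(z),\qquad z>0.
\]
So $\lambda_lP(Z_l\in\cdot)\ge\lambda_mP(Z_m\in\cdot)$ as measures. In particular, both $\lambda_lH_l(x)$ and $\lambda_l(1-H_l(x))$ decrease in $l$. The $\nu_l$ increase in $l$ and have average $1$, so Chebyshev's sum inequality gives
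\begin{equation}\label{cheb}
\frac1n\sum_l\nu_l\lambda_lH_l\le H,\qquad \frac1n\sum_l\nu_l\lambda_l(1-H_l)\le1-H.
\end{equation}
Take $x$ at which all the $H_l$ are differentiable and $0<H(x)<1$. Write the tangent to $L$ at $H(x)$ as $u\mapsto d_1u+d_0(1-u)$. It lies above $L$, so $d_0,d_1\ge0$. By \eqref{each} and \eqref{cheb}, at $x$,
\begin{equation}\label{ode}
-H'\le\frac1n\sum_l\lambda_l\nu_l\big[d_1H_l+d_0(1-H_l)\big]\le d_1H+d_0(1-H)=L(H).
\end{equation}

\emph{Step 3: integration.} Let $x\le x'$ be the $p$th and $q$th quantiles of $X_{1:n}$, and let $0<u<1$. Choose $y$ to be the $u$th quantile of $\Phi(X_{\ge j})$ given $X_{1:n}=x$, so that $H(x)\ge u$. The inequality to be proved is
\begin{equation}\label{goal}
H(x')\ge K\big(K^{-1}(u)-(x'-x)\big).
\end{equation}
This is clear if $H(x')\ge u$. Otherwise $H(x_0)=u$ for some $x_0\in[x,x')$. On the interval $\{z\ge x_0:H(z)>0\}$, the function $K^{-1}(H(z))+z$ is locally Lipschitz, and it is increasing by \eqref{ode}. Hence
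\[
H(z)\ge K\big(K^{-1}(u)-(z-x_0)\big)
\]
on this interval. By continuity, the inequality also holds at the first zero of $H$, if there is one, and beyond that point both sides vanish. Taking $z=x'$ and using $x_0\ge x$ gives \eqref{goal}.
\end{proof}

The choice $\Phi(z)=z_1$ is \eqref{kochar}. Other choices include all nonnegative linear combinations of $X_{j:n},\ldots,X_{n:n}$, such as trimmed means that discard the $j-1$ smallest observations. The benchmark in Theorem \ref{si} is attained when the $\lambda_l$ are equal and $\Phi(z)=z_1$.

\end{document}
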